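# TARGET PRECISION DETERMINES THE ENSEMBLE SIZE NEEDED FOR ASSIGNMENT LIMITS IN RECURSIVE FITTED EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensembles whose members exchange regression targets through random permutations approach a population law when the ensemble size $M$ grows at fixed recursion depth $T$. We determine the worst-case error of this approximation at every ensemble size and depth, for measurable fitting maps and unrestricted retained states. Under whole-row reassignment, its order is $\min\{1,\sqrt{2^T/M}+M_*/M\}$, where the critical size $M_*$ is an explicit function of $T$ and the number $B$ of bits in a target row. It has order $4^T$ for unrestricted rows, but only $2^TB\log B$ when $2\le B\le T$. The upper and lower bounds match up to universal constants. The assignment limit therefore holds uniformly over fitting maps at growing depth exactly when $M/M_*\to\infty$. Corresponding results hold for coordinatewise reassignment.

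## 1 INTRODUCTION

Bootstrapped fitted evaluation reports the spread of an ensemble of value estimates, each obtained through a sequence of regressions (Hao et al., 2021). Anonymous (2026) shows that this spread depends on how target rows are routed among members. The main theorem of that paper identifies the large-ensemble law under each routing rule. It allows members to keep their fitting histories and asks only that the fitting maps be measurable.

That theorem fixes the depth and the maps. Its quantitative form, Theorem A.2 there, bounds the probability that a member's ancestry contains a repeated label. For whole-row reassignment, this gives bias $O(4^T/M)$ and root mean squared error $O(2^T/\sqrt M)$. No lower bound is given, and the argument stops at depth $\frac12\log_2M$, where repetitions become typical. The correct rate and the greatest admissible depth are left undetermined.

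We determine both. Fluctuations of the empirical law are at most of order $\sqrt{2^T/M}$, however many ancestors repeat. The bias depends on how much information a target row carries, because a repeated ancestor matters only when evidence of it passes through the rows. Unrestricted rows can attain bias of order $4^T/M$. Rows of bounded precision give bias $O(2^T/M)$, even if the retained states have infinite precision. Bounded precision thus doubles the admissible depth.

Our contributions are as follows:

1. We prove a Bernstein inequality for the empirical law at every depth, under the hypotheses of the fixed-depth theorem.
2. We bound the total variation bias at rate $1/M$ in terms of the entropy of the targets. The bound remains informative when almost every ancestry contains repetitions.
3. We construct fitting maps that attain these bounds. This gives the worst-case order of the error and a necessary and sufficient condition for uniform convergence at growing depth.

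## 2 Related Work

**Population limits with random partners.** The closest result is that of Anonymous (2026), whose model we adopt. Jin & Li (2022) use collision-free ancestries to obtain the mean-field limit of the random batch method. Wasserstein bounds are available under regularity assumptions for population dynamics algorithms (Olvera-Cravioto, 2019) and nonlinear Markov chains (Vuckovic, 2026). The whole-row population recursion is a quadratic dynamical system. Such systems are hard to simulate in general (Arora et al., 1994), although small populations suffice for crossover systems (Rabani et al., 1998). Our bounds need no regularity or algebraic structure.

**Information and repeated samples.** Finite alphabets improve the birthday bound for sampling with and without replacement (Stam, 1978; Diaconis & Freedman, 1980), and entropy can replace alphabet size in finite de Finetti bounds (Berta et al., 2023). The nearest conceptual precedent is the streaming switching lemma, which shows that limited memory prevents an algorithm from exploiting most repetitions in a stream (Jaeger & Tessaro, 2019; Dinur, 2020; Shahaf et al., 2020). These results concern one sample sequence. Here sampling recurs at every update, the sampled members are already dependent, and only their messages are restricted.

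**Tools.** We use the permutation inequality of Carlen et al. (2006) in the block form of Barthe et al. (2011), together with the blocking argument of Hoeffding (1963). Telescoping along the population recursion is standard in particle methods (Del Moral, 2004). Our use of the variational formula for mutual information follows Russo & Zou (2016) and Xu & Raginsky (2017). The lower bound borrows the idea of detecting overlap through sampled fingerprints (Broder, 1997).

## 3 Depth and Precision in Recursive Fitting

We first state the model and show by example that the ensemble may have to grow exponentially with depth. We then bound fluctuations and bias separately and identify their worst-case orders.

### 3.1 Members, messages, and population laws

Fix $M\ge2$ and $T\ge1$, and condition on the dataset and any shared exogenous randomness. The state $Z_t^{(b)}$ of member $b$ consists of its resample, fitting history, and current target row. At update $t$, the member receives $r_t\ge1$ *messages* and computes

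$$Z_{t+1}^{(b)}=G_t\Big(Z_t^{(b)},\,h_{t,1}\big(Z_t^{(\sigma_{t,1}(b))}\big),\dots,h_{t,r_t}\big(Z_t^{(\sigma_{t,r_t}(b))}\big),\,\eta_t^{(b)}\Big).$$

Under *whole-row* reassignment, $r_t=1$ and the message is a complete target row. Under *coordinatewise* reassignment, $r_t$ is the row dimension and $h_{t,j}$ extracts the $j$th target. Own-row members are independent, so classical bounds already cover them at every depth.

All spaces are Polish and all maps are Borel. The initial states are i.i.d. with law $\mu_0$, the noises at each update are i.i.d., and the permutations $\sigma_{t,j}$ are uniform. All these variables are mutually independent.

For a state law $\mu$, let

$$\mathcal A_t(\mu)=\mu\otimes\bigotimes_{j=1}^{r_t}(h_{t,j})_\#\mu .$$

If $\mathcal K_t$ is the kernel induced by $G_t$, the population recursion is $\mu_{t+1}=\mathcal A_t(\mu_t)\mathcal K_t$. We compare it with the empirical law and its expectation,

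$$\hat\mu_t=\frac1M\sum_{b=1}^M\delta_{Z_t^{(b)}},\qquad \bar\mu_t=\mathbb E\hat\mu_t .$$

A *readout* is a real Borel function $\Psi$ of the final state, such as a policy-value estimate. Its laws under $\mu_T,\hat\mu_T,\bar\mu_T$ are $\nu,\hat\nu,\bar\nu$. We write $d_{\rm TV}$ for total variation distance, $d_{\rm K}$ for the uniform distance between distribution functions, and $\|\cdot\|_2$ for the root mean square. The letter $C$ denotes a universal constant that may change between lines.

A member's ancestry at depth $t$ is a tree with

$$\ell_t=\prod_{s<t}(1+r_s)$$

leaves. Update $t$ appears $n_t=\ell_T/\ell_{t+1}$ times in the depth-$T$ tree.

### 3.2 One-bit targets can require an exponentially large ensemble

Let each state be a bit, initially equal to one with probability $p=1/(2\ell_T)$. Each update takes the maximum of the member's bit and the bits it receives. If $A$ is the number of distinct members among the leaves of an ancestry, then

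$$\bar\mu_T\{0\}=\mathbb E(1-p)^A,\qquad \mu_T\{0\}=(1-p)^{\ell_T}.$$

Appendix A.5 shows that

$$\bar\mu_T\{0\}-\mu_T\{0\}\ge\frac1{48}\min\Big\{1,\frac{\ell_T}M\Big\},\qquad \operatorname{Var}\hat\mu_T\{0\}\ge\frac{\ell_T}{32M}\quad\text{if }M\ge\ell_T, \tag{1}$$

where the condition $M\ge\ell_T$ applies only to the variance. A general guarantee therefore requires $M\gg\ell_T$, while the collision bound asks for $M\gg\ell_T^2$. The information in the messages decides where the threshold lies between these sizes.

### 3.3 Assignment limits at arbitrary depth

Let $H_t$ be the sum of the Shannon entropies, in nats, of the $r_t$ messages under $\bar\mu_t$. Let $q_t$ bound the number of values each message can take. Both may be infinite, and a non-discrete message has infinite entropy. Put $\omega(x)=(e+x)/\log(e+x)$.

**Theorem 3.1 (Assignment limits at arbitrary depth).** *Let $\epsilon=\ell_T/M$.*

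*(a) For every Borel $f$ with values in $[0,1]$ and every $u>0$,*

$$\Pr\Big(|\hat\mu_Tf-\bar\mu_Tf|>\sqrt{32\epsilon u\operatorname{Var}_{\bar\mu_T}f}+8\epsilon u\Big)\le2e^{-u}. \tag{2}$$

*Every readout satisfies $\|d_{\rm K}(\hat\nu,\bar\nu)\|_2\le C\sqrt\epsilon$.*

*(b) The bias satisfies*

$$d_{\rm TV}(\bar\mu_T,\mu_T)\le\frac CM\sum_{t=0}^{T-1}\ell_{t+1}\min\Big\{\ell_T,\ \omega(n_tH_t),\ r_t^2q_t^3\sqrt{n_t}\Big\}. \tag{3}$$

See Appendices A.2–A.4 for the proof.

The first entry of the minimum is the collision bound. The second depends on $n_tH_t$, the summed entropy of all messages at one level of an ancestry. The third makes the contributions of early updates summable when the alphabet is finite. None depends on the size of the retained state.

### 3.4 The worst-case error

Let $\mathcal C(r,T,B)$ be the class of all dynamics and readouts with $r_t=r$ in which each message takes at most $2^B$ values. Here $B$ is a positive integer, or $B=\infty$ for no restriction. Put $D=1+r$ and $J=\lceil B/\log_2D\rceil$, and define the *critical size*

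$$M_*=D^{T+1}\sum_{j=1}^{\min\{T,J\}}\kappa_j,\qquad \kappa_j=\min\Big\{D^{T-j},\ \frac{B}{\log_2(D^jB)}\Big\}. \tag{4}$$

For $B=\infty$, we read $\kappa_j=D^{T-j}$, so that $M_*\asymp D^{2T}$. The $\kappa_j$ are nonincreasing and $\kappa_1\ge1/D$. In particular, $M_*\ge D^T$.

**Theorem 3.2 (Worst-case order).** *For whole-row reassignment and all $M,T,B$,*

$$\sup_{\mathcal C(r,T,B)}d_{\rm TV}(\bar\mu_T,\mu_T)\asymp\min\Big\{1,\frac{M_*}M\Big\}, \tag{5}$$

$$\sup_{\mathcal C(r,T,B)}\|d_{\rm K}(\hat\nu,\nu)\|_2\asymp\min\Big\{1,\sqrt{\frac{D^T}M}+\frac{M_*}M\Big\}, \tag{6}$$

*with universal constants. For coordinatewise reassignment, the upper bounds hold with universal constants for all $r$ and $B$. So do the lower bounds when $B\ge C_0\log_2D$, for a universal $C_0$; for smaller $B$, they lose at most a factor of order $D$. All lower bounds are attained by deterministic updates on at most $2^B$ states with a binary readout.*

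See Appendices A.4 and A.5 for the proof.

The sum in Equation 4 reflects the construction. An update $j$ steps before the end looks for a common ancestor by comparing fingerprints. Each fingerprint needs about $\log_2(D^jB)$ bits to avoid accidental matches across that level of the tree. A message can therefore represent about $\kappa_j$ of its $D^{T-j}$ ancestors. Fingerprints intended for later comparisons are still rare, so all levels can share one $B$-bit budget.

## 4 Required Ensemble Size

### 4.1 Bounded precision doubles the admissible depth

Summing Equation 4 with $D=2$ gives Table 1. By Equation 6, a small worst-case error $\delta$ requires, and is achieved by, an ensemble of order

$$2^T/\delta^2+M_*/\delta .$$

The earlier bound asks for order $4^T/\delta^2$ in every row of the table.

| Bits per target row | Order of $M_*$ |
|---|---|
| $2\le B\le T$ | $2^TB\log B$ |
| $T\le B\le2^{T/2}$ | $2^TB\log(T/\log_2B)$ |
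| $2^{T/2}\le B\le T2^T$ | $2^T(B/T)\log(2+T2^T/B)$ |
| $B\ge T2^T$ | $4^T$ |

Table 1: Critical ensemble size for whole-row reassignment, with $T\ge2$.

**Corollary 4.1 (Convergence at growing depth).** *Under whole-row reassignment, let $T$ and $B$ depend on $M$. Then $d_{\rm K}(\hat\nu,\nu)\to0$ in probability for every sequence of dynamics and readouts in $\mathcal C(1,T,B)$ if and only if $M_*/M\to0$.*

*Proof.* Apply Equation 6, using $M_*\ge2^T$ and $d_{\rm K}\le1$. □

For fixed $B$, the condition is $\log_2M-T\to\infty$. For unrestricted rows, it is $\frac12\log_2M-T\to\infty$. For $B=M^{\beta+o(1)}$, the critical depth is $(\max\{1-\beta,\frac12\}+o(1))\log_2M$.

These bounds also control the quantities an ensemble reports. Suppose that $d_{\rm K}(\hat\nu,\nu)\le\delta$. Any interval containing 90% of the members then has population mass at least $0.9-2\delta$. If the readout lies in an interval of length $V$, the errors in its empirical mean and variance are at most $V\delta$ and $3V^2\delta$.

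### 4.2 Agreement between runs does not establish convergence

Let rows be unrestricted and $2^T\ll M\le4^T$. By Theorem 3.1(a), two independent runs have nearly the same readout distribution, whatever the fitting maps. By Theorem 3.2, that distribution can nevertheless stay a constant distance from the population law. Repeating a run at the same ensemble size would not expose this error.

## 5 Discussion and Limitations

**Implications for practice.** Anonymous (2026, Remark A.4) notes that the collision bound is uninformative at the depths used in neural experiments. Our lower bounds show that no other proof under the same hypotheses can give a useful guarantee for 50 members and 500 updates. Such a guarantee must use further properties of the fitter, for example contraction.

**Limitations.** The maps attaining the lower bounds are designed to detect shared ancestors and vary with the update. Ordinary regressions may behave much better. The coordinatewise bounds do not match in their dependence on dimension when $B<C_0\log_2D$. Our rates for moments concern bounded readouts, and we do not strengthen the earlier fixed-depth moment statement for unbounded ones. All results condition on the dataset and make no claim about bootstrap coverage.

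## 6 Conclusion

The error of a reassigned ensemble has two scales. The size of an ancestry controls its fluctuations, while the information carried by the targets also enters its bias. For whole-row reassignment, matching bounds on both scales determine how large an ensemble must be to follow every population recursion of a given depth and precision.

## A Fluctuations, Bias, and Proofs

The upper bounds isolate the randomness of one update at a time and never require an entire ancestry to be free of repetitions. The lower bounds need only collisions among a few leaves, which we treat first.

### A.1 Ancestry and repeated labels

Let $\sigma_{t,0}$ be the identity. A node at time $s$ in the ancestry of member $b$ is a word $(u_s,\dots,u_{T-1})$ with $0\le u_t\le r_t$. Its *label* is $\sigma_{s,u_s}\circ\cdots\circ\sigma_{T-1,u_{T-1}}(b)$. Leaves are the nodes at time zero.

**Lemma A.1 (Label collisions).**

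*(a) Any $k\le3$ distinct leaves share a label with probability $M^{1-k}$.*

*(b) If $u_0\ne v_0$ and $u'_0\ne v'_0$, the probability that $u,v$ share one label and $u',v'$ share a different label is at most $2/M^2$.*

*(c) Given that all leaves have distinct labels, the input to the last update has law $\mathcal A_{T-1}(\mu_{T-1})$ and the root has law $\mu_T$.*

*Proof.* For (a), induct on depth and split the leaves into $g$ groups by their first letter. Since $k\le3$, at most one group has several leaves. Its $k-g+1$ leaves come from distinct time-one nodes and share a label exactly when those nodes do. This has probability $M^{g-k}$. Given the later permutations, the groups receive their labels from different maps $\sigma_{0,i}$, at most one of which is the identity. These labels agree with probability $M^{1-g}$.

For (b), compose all the $\sigma_{0,i}$ on the left with one independent uniform permutation. They become independent and uniform, and label equalities are unchanged. Condition on the later permutations and fix labels $a\ne a'$. Both $u$ and $v$ receive $a$ with probability $M^{-2}$. Given this, both $u'$ and $v'$ receive $a'$ with probability at most $(M-1)^{-2}$. Sum over $a,a'$.

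For (c), two nodes with the same time and label have identically labeled leaves. Distinct leaf labels therefore make all initial states and noises in the tree independent. □

### A.2 Concentration of the empirical law

A *table* of size $N$ with $c\ge0$ columns consists of the *records*

$$x_i=(\tau_1(i),\dots,\tau_c(i),\zeta_i),\qquad 1\le i\le N.$$

The $\tau_j$ are independent uniform bijections onto fixed $N$-element sets, and the marks $\zeta_i$ are i.i.d. and independent of them. Records are exchangeable. Given the records at specified positions, the others form a smaller table.

The following is the inequality of Carlen et al. (2006) and Barthe et al. (2011), applied to each column. We include its semigroup proof.

**Lemma A.2 (Disjoint blocks).** *If bounded nonnegative functions $f_i$ depend on the records in disjoint sets of positions $I_i$, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$.*

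*Proof.* First take positive functions of one uniform permutation $\tau$. Let $\mathcal LF(\tau)=\sum_\chi(F(\tau\chi)-F(\tau))$, where $\chi$ ranges over transpositions. Replacing $\tau\chi$ by $\chi\tau$ leaves the sum unchanged. Hence $F_i=e^{z\mathcal L}f_i^2$ depends only on $\tau|_{I_i}$.

For each $\chi$, at most two ratios $F_i(\tau\chi)/F_i(\tau)$ differ from one. With $W=\prod_i\sqrt{F_i}$, the arithmetic–geometric mean inequality gives

$$\frac{d}{dz}\mathbb EW=\mathbb E\Big[W\sum_\chi\frac12\sum_i\Big(\frac{F_i(\tau\chi)}{F_i(\tau)}-1\Big)\Big]\ge\mathbb E\mathcal LW=0 .$$

Comparing $z=0$ with $z\to\infty$ proves this case, and nonnegative functions follow by a limit. For a table, integrate the marks using independence, then integrate one column at a time. Each step replaces every $f_i$ by its partial $L^2$ norm. □

Let $\mathcal F_s$ be generated by the initial states and the updates before time $s$, with $\mathcal F_{-1}$ trivial. For a fixed terminal time $t$, put $L_s=\mathbb E[\hat\mu_t\mid\mathcal F_s]$. Thus $L_t=\hat\mu_t$ and $L_{-1}=\bar\mu_t$. Set $c_0=0$ and $c_s=1+r_{s-1}$ for $s\ge1$.

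**Lemma A.3 (Sampling representation).** *Let $0\le s\le t$ and $m=\ell_t/\ell_s\le M$. Given $\mathcal F_{s-1}$, there are a table of size $M$ with $c_s$ columns and a kernel $\mathcal R$ such that $L_s$ is the average of $\mathcal R(x_{i_1},\dots,x_{i_m})$ over ordered tuples of distinct positions. The kernel depends on the past only through the states at time $s-1$, and*

$$\mathbb E[\mathcal R(x_1,\dots,x_m)\mid\mathcal F_{s-1}]=L_{s-1}.$$

*Proof.* Choose a uniform member at time $t$ and unfold its ancestry to time $s$. List the distinct labels at that time in order of first appearance. Append uniformly chosen unused labels to obtain a list $I$ of length $m$. Let $\Theta$ record the equality pattern of the time-$s$ labels and the noise values at the later nodes. The member's final state is a function of $\Theta$ and the time-$s$ states indexed by $I$.

The pair $(I,\Theta)$ is independent of $\mathcal F_s$. Relabeling the root and the noises, and conjugating the permutations accordingly, preserves their joint law. It relabels $I$ and leaves $\Theta$ unchanged. Hence $I$ is uniform and independent of $\Theta$. Integrating $\Theta$ expresses $L_s$ as the average of a fixed kernel over ordered $m$-tuples of distinct members.

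For $s=0$, take the initial states as marks. For $s\ge1$, draw an independent uniform permutation $\tau$ and use the records

$$\big(\tau(i),\ \sigma_{s-1,1}\tau(i),\dots,\sigma_{s-1,r_{s-1}}\tau(i),\ \eta_{s-1}^{(\tau(i))}\big).$$

They form a table. Given the states at time $s-1$, record $i$ determines $Z_s^{(\tau(i))}$. The last assertion follows from exchangeability and the tower property. □

*Proof of Theorem 3.1(a).* Both claims are trivial for $\epsilon>1$, so assume $\epsilon\le1$ and take $t=T$.

*One update.* Let $m=\ell_T/\ell_s$, $K=\lfloor M/m\rfloor$, and $a_s=2/K\le4m/M$. For bounded $g$, the quantity $L_sg$ is the average, over orderings of the table, of the mean of $\mathcal Rg$ on $K$ disjoint blocks of length $m$. Apply Jensen's inequality to this average, then Lemma A.2, then Jensen's inequality to $\mathcal R$. If $a_s\sup g<1$, we obtain

$$\mathbb E[e^{L_sg}\mid\mathcal F_{s-1}]\le\big(L_{s-1}e^{a_sg}\big)^{1/a_s}\le\exp\Big(L_{s-1}\frac g{1-a_sg}\Big).$$

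The last step uses $\log x\le x-1$ and $e^y-1\le y/(1-y)$ for $y<1$.

*Iteration.* The maps $x\mapsto x/(1-ax)$ compose by adding their parameters, and $a:=\sum_{s=0}^Ta_s\le8\epsilon$. Iterating from $s=T$ to $s=0$ gives $\log\mathbb Ee^{\hat\mu_Tg}\le\bar\mu_T[g/(1-ag)]$ whenever $a\sup g<1$. For $g=\lambda(f-\bar\mu_Tf)$ and $|\lambda|<1/(8\epsilon)$, it follows that

$$\log\mathbb Ee^{\lambda(\hat\mu_Tf-\bar\mu_Tf)}\le\frac{8\epsilon\lambda^2\operatorname{Var}_{\bar\mu_T}f}{1-8\epsilon|\lambda|}.$$

Chernoff's bound gives Equation 2 (Boucheron et al., 2013, Section 2.4). Letting $\lambda\to0$ and rescaling also gives, for every bounded $f$,

$$\operatorname{Var}(\hat\mu_Tf)\le16\epsilon\operatorname{Var}_{\bar\mu_T}f. \tag{7}$$

*Distribution functions.* Give each member an independent uniform variable $U$ that the updates retain but ignore. Let $F$ be the distribution function of $\bar\nu$. Then $\Psi'=(1-U)F(\Psi-)+UF(\Psi)$ is uniform under the expected empirical law, and $\Psi=F^{-1}(\Psi')$ almost surely. It therefore suffices to treat uniform $\bar\nu$.

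By Equation 2, the error on a dyadic interval of length $2^{-k}\ge\epsilon$ has $L^4$ norm at most $C\sqrt{\epsilon2^{-k}}$. The maximum over the $2^k$ intervals at that level has $L^4$ norm at most $C\sqrt\epsilon\,2^{-k/4}$. An initial segment ending on the finest such grid uses at most one interval per level. Sum over $k$, and use monotonicity between grid points at an additional cost of at most $2\epsilon$. □

### A.3 Comparing sampling procedures one record at a time

Write $\Delta_n(P,Q)=d_{\rm TV}(P^{\otimes n},Q^{\otimes n})$. This metric does not increase when a common kernel is applied. The next lemma separates errors that accumulate over steps and copies from errors that are paid only once.

**Lemma A.4 (Sequential comparison).** *Let $V_i=\psi_i(V_{i-1},x_i)$ for $1\le i\le K$, with arbitrarily dependent inputs $x_i$. Let $V^\circ$ be the Markov chain with the same initial law and maps, whose inputs are drawn from kernels $\pi_i(V^\circ_{i-1},\cdot)$. Write $\pi_ig(v)=\int g(v,x)\,\pi_i(v,dx)$. Suppose that, for constants $a_i,\theta\ge0$,*

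$$|\mathbb Eg(V_{i-1},x_i)|\le a_i+\theta\,\mathbb E\,\pi_i(g^2)(V_{i-1}) \tag{8}$$

*whenever $|g|\le1$ and $\pi_ig=0$. Then, for every $n$,*

$$\Delta_n\big(\mathrm{Law}(V_K),\mathrm{Law}(V_K^\circ)\big)\le2n\sum_ia_i+2\theta .$$

*Proof.* Run $n$ independent copies consecutively. Conditioning on the other copies shows that each step of the combined process satisfies Equation 8. It thus suffices to take $n=1$, and we may assume $\theta\le1/2$.

For $|f|\le1/2$, let $f_i(v)=\mathbb E[f(V_K^\circ)\mid V_i^\circ=v]$ and $g_i=f_i\circ\psi_i-f_{i-1}$. Put $v_i=\mathbb E\,\pi_i(g_i^2)(V_{i-1})$, $v=\sum_iv_i$, and $a=\sum_ia_i$. Summing Equation 8 for the $g_i$ gives

$$|\mathbb Ef(V_K)-\mathbb Ef(V_K^\circ)|\le a+\theta v.$$

Squaring is 1-Lipschitz on $[-1/2,1/2]$, so it does not increase variances. Equation 8 applied to the centered version of $f_i^2\circ\psi_i$ therefore gives

$$\mathbb Ef_i(V_i)^2-\mathbb Ef_{i-1}(V_{i-1})^2\ge(1-\theta)v_i-a_i .$$

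Hence $(1-\theta)v\le1/4+a$, and $a+\theta v\le2a+\theta/2$. □

**Lemma A.5 (Information about one record).** *Consider a table of size $N$ with $c$ columns and single-record law $\varpi$. Let $k\ge1$ and $2(c+1)k\le N$. Suppose that $Y$ is conditionally independent of the table given its first $k$ records, and let $I=I(Y;x_1,\dots,x_k)$ be the mutual information. Let $x_*$ be the record at an independent uniform position. If $|g|\le1$ and $\varpi g(y,\cdot)=0$ for all $y$, then, for every $\lambda>0$,*

$$|\mathbb Eg(Y,x_*)|\le\frac{2(c+1)k}N\,\beta,\qquad \beta=\frac I{\lambda k}+\lambda e^{2\lambda}\,\mathbb E\,\varpi\big(g(Y,\cdot)^2\big).$$

*Proof. A block estimate.* Let $x'=(x'_1,\dots,x'_k)$ have the law of $k$ records and satisfy $I(Y;x')\le I$. For fixed $y$, Lemma A.2 and $e^z\le1+z+z^2e^{|z|}/2$ give

$$\log\mathbb Ee^{\pm\lambda\sum_ig(y,x_i')}\le\frac k2\log\varpi e^{\pm2\lambda g(y,\cdot)}\le k\lambda^2e^{2\lambda}\varpi\big(g(y,\cdot)^2\big).$$

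Apply the variational inequality $P\phi\le\mathrm{KL}(P\|Q)+\log Qe^\phi$ with $P=\mathrm{Law}(x'\mid Y=y)$ and $Q=\mathrm{Law}(x')$. Averaging over $y$ yields

$$\Big|\frac1k\sum_{i=1}^k\mathbb Eg(Y,x_i')\Big|\le\beta. \tag{9}$$

*Removing used values.* Put $\rho=k/N$ and $A_j=\{\tau_j(1),\dots,\tau_j(k)\}$. Let $\varpi_j$ be $\varpi$ conditioned on its first $j$ entries avoiding $A_1,\dots,A_j$, respectively. Let $\varpi_j'$ be $\varpi_{j-1}$ conditioned on entry $j$ lying in $A_j$. Then

$$\varpi_0=\varpi,\qquad\varpi_{j-1}=(1-\rho)\varpi_j+\rho\varpi_j'.$$

For $i\le k$, form $x_i'$ from the entries $\tau_1(k+i),\dots,\tau_{j-1}(k+i),\tau_j(i)$, and complete it with the later columns and mark of record $i$ of an independent table. These $k$ records have the law required in Equation 9, and $I(Y;x')\le I$ by data processing. Given $Y$ and the original first $k$ records, their average law is $\varpi_j'$. Thus $|\mathbb E\varpi_j'g(Y,\cdot)|\le\beta$.

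The numbers $e_j=|\mathbb E\varpi_jg(Y,\cdot)|$ consequently satisfy $e_0=0$ and $(1-\rho)e_j\le e_{j-1}+\rho\beta$. Since $c\rho\le1/2$, we obtain $e_c\le2c\rho\beta$.

With probability $\rho$, the record $x_*$ is uniform among the first $k$, and Equation 9 applies directly. Otherwise its conditional law is $\varpi_c$. The total is at most $(1+2c)\rho\beta$. □

### A.4 Bias from the exchanged information

*Proof of Theorem 3.1(b). Reduction to one level.* Define

$$P_t=\mathbb E\mathcal A_t(\hat\mu_t),\qquad Q_t=\mathcal A_t(\bar\mu_t).$$

For uniform $b$, the labels $b,\sigma_{t,1}(b),\dots,\sigma_{t,r_t}(b)$ are independent, uniform, and independent of $\mathcal F_t$. Hence $\bar\mu_{t+1}=P_t\mathcal K_t$.

Running the population recursion from a law $\mu$ at time $t+1$ to time $T$ applies a fixed kernel to $\mu^{\otimes n_t}$. Start this recursion successively from $\bar\mu_0=\mu_0,\bar\mu_1,\dots,\bar\mu_T$, each at its own time. The triangle inequality gives

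$$d_{\rm TV}(\bar\mu_T,\mu_T)\le\sum_{t<T}\Delta_{n_t}(P_t,Q_t). \tag{10}$$

We may assume $M\ge\ell_T$, since otherwise the last term of Equation 3 makes the claim trivial. Fix $t$ and abbreviate $r=r_t$, $n=n_t$, and $q=q_t$. We bound its summand in three ways.

*The collision bound.* Compare both laws with $\mathcal A_t(\mu_t)$. Lemma A.1 gives

$$d_{\rm TV}(P_t,Q_t)\le\frac1M\binom{\ell_{t+1}}2+\frac{1+r}M\binom{\ell_t}2\le\frac{\ell_{t+1}^2}M .$$

Multiplying by $n$ yields $\Delta_n(P_t,Q_t)\le\ell_{t+1}\ell_T/M$.

*The entropy bound.* We prove that

$$\Delta_n(P_t,Q_t)\le160\,\ell_{t+1}\,\omega(nH_t)/M. \tag{11}$$

Assume $H_t<\infty$ and $M\ge16\ell_{t+1}$, as there is otherwise nothing to prove. The laws $\Pi_s=\mathbb E\mathcal A_t(L_s)$ interpolate between $\Pi_{-1}=Q_t$ and $\Pi_t=P_t$. For $0\le s\le t$, put

$$m=\ell_t/\ell_s,\qquad k=rm,\qquad\delta_s=4(c_s+1)k/M .$$

Since $(c_s+1)/\ell_s\le3\cdot2^{-s}$ for $s\ge1$, we have $\sum_s\delta_s\le16\ell_{t+1}/M\le1$.

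Lemma A.3 gives the following way to sample $\Pi_s$. Draw the past up to time $s-1$ and then one table. Each of $r+1$ *readers* independently visits $m$ distinct uniformly chosen positions and applies $\mathcal R$ to the records found there. Reader $j\le r$ reports $h_{t,j}$ of its output. The last reader reports its entire output, which serves as the recipient's state. If each reader instead uses an independent table, the reports have law $\Pi_{s-1}$.

Let the readers act in order, one record at a time. The state $V$ in Lemma A.4 stores the ensemble at time $s-1$, the completed reports, and the current reader's records. When a reader finishes, an independent uniform input implements $\mathcal R$, and that reader's records are erased from $V$. For a reading step, the reference kernel is the law of the next record of a table given only the current reader's earlier records. The reference chain thus produces $\Pi_{s-1}$. The first reader's steps and all finishing steps have zero error in Equation 8.

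Consider any of the other $k$ reading steps. Condition on $\mathcal G$, which consists of $\mathcal F_{s-1}$, all positions visited so far, and the current reader's records. The positions this reader has not visited form a table of size $N\ge M/2$. Its single-record law is the reference kernel, and the next position is uniform within it.

Given $\mathcal G$, the only random part of $V$ is the tuple $Y$ of earlier reports. It depends on the remaining table through at most $k$ known positions, which we pad to exactly $k$. Each reader's output has marginal law $\bar\mu_t$, so

$$I(Y;\text{these $k$ records}\mid\mathcal G)\le H(Y)\le H_t. \tag{12}$$

Apply Lemma A.5 conditionally and average over $\mathcal G$. Equation 8 follows with $a_i=\delta_sH_t/(\lambda k)$ and $\theta=\delta_s\lambda e^{2\lambda}$. Lemma A.4 now gives

$$\Delta_n(\Pi_s,\Pi_{s-1})\le2\delta_s\big(nH_t/\lambda+\lambda e^{2\lambda}\big).$$

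Set $y=e+nH_t$ and $\lambda=\frac14\log y$. Since $\log^2y\le4\sqrt y$, the expression in parentheses is at most $5y/\log y$. Summing over $s$ proves Equation 11.

*The alphabet bound.* Assume $q<\infty$ and put $\epsilon_t=\ell_t/M$. Order the factors of $\mathcal A_t(\hat\mu_t)$ as $\hat\alpha_1,\dots,\hat\alpha_{r+1}$, with the recipient's state last. Write $\hat\alpha_i=\alpha_i+\xi_i$, where $\alpha_i=\mathbb E\hat\alpha_i$. Expand $P_t-Q_t$ in the $\xi_i$ and test against $|g|\le1$. Terms containing exactly one $\xi_i$ have mean zero.

Consider a term containing exactly $\xi_i$ and $\xi_j$, with $i<j$. Integrate out the other coordinates and write the resulting function as $\sum_l\phi_l\otimes g_l$. Here the $\phi_l$ form an orthonormal basis of $L^2(\alpha_i)$, which has dimension at most $q$. Equation 7 and Cauchy–Schwarz bound the term by

$$16\epsilon_t\sum_l\|g_l\|_{L^2(\alpha_j)}\le16\epsilon_t\sqrt{q\,Q_tg^2}.$$

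Group the remaining terms by their first three error positions $i<j<l$. Within a group, the factors after $l$ sum to a product of empirical probability measures. By Equation 2, $\mathbb E|\xi_if|^3\le C\epsilon_t^{3/2}$ for every factor $i$ and every fixed $|f|\le1$. If $l\le r$, sum over the values of the three messages and apply Hölder's inequality to obtain $Cq^3\epsilon_t^{3/2}$. If $l=r+1$, all the other factors are deterministic. Summing over the two messages then leaves fixed bounded tests for $\xi_l$ and gives $Cq^2\epsilon_t^{3/2}$. Altogether,

$$|P_tg-Q_tg|\le Cr^3q^3\epsilon_t^{3/2}+Cr^2\epsilon_t\sqrt{q\,Q_tg^2}.$$

Use $\sqrt v\le n^{-1/2}+n^{1/2}v$ and apply Lemma A.4 with a single step. Because $nr\epsilon_t\le1$,

$$\Delta_n(P_t,Q_t)\le Cnr^3q^3\epsilon_t^{3/2}+Cr^2\epsilon_t\sqrt{qn}\le Cr^2q^3\sqrt n\,\ell_{t+1}/M .$$

Substituting the three bounds into Equation 10 completes the proof. □

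**Remark A.6 (Noisy continuous targets).** Suppose the fitter sees each message only through a channel, with independent channel noises included in $\eta_t$. Treat the $h_{t,j}$ as kernels in $\mathcal A_t$. By data processing, Equation 12 then holds with $H_t$ replaced by the sum of the channels' input–output mutual informations, and so does Equation 11. For targets in $[-V,V]^d$ observed with $N(0,\varsigma^2I)$ noise, this sum is at most $\frac d2\log(1+V^2/\varsigma^2)$.

*Proof of the upper bounds in Theorem 3.2.* For $B=\infty$, use the first entry of Equation 3. Otherwise take $q=2^B\le D^J$ and $j=T-t$. Then $n_t=D^{j-1}$ and $n_tH_t\le D^jB$. The corresponding term of Equation 3 is at most

$$C\,\frac{D^{T+1}}M\min\{\kappa_j,\ D^{2+3J-j/2}\}.$$

By monotonicity, the $\kappa_j$ with $j\le\min\{T,12J\}$ sum to at most twelve times the sum in Equation 4. For $j>12J$, the second entries sum to at most $CD^{2-3J}\le C/D\le C\kappa_1$. This proves the upper bound in Equation 5. Adding Theorem 3.1(a) proves the one in Equation 6. □

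### A.5 Fitting maps that attain the bounds

Write $\ell=\ell_T$. In both constructions, every message contains the entire state, encoded as an integer. Either reassignment rule can therefore implement them.

*Proof of Equation 1.* A label appearing $k\ge1$ times contributes $k-1$ to $\ell-A$, and $\binom k2-\binom k3\le k-1\le\binom k2$. Lemma A.1 gives

$$\frac1M\binom\ell2-\frac1{M^2}\binom\ell3\le\mathbb E(\ell-A)\le\frac1M\binom\ell2 .$$

The lower bound is at least $\ell^2/(12M)$ when $\ell\le2M$. When $\ell>2M$, we have $\ell-A\ge\ell/2$. The bias is at least $p(1-p)^\ell\,\mathbb E(\ell-A)\ge\mathbb E(\ell-A)/(4\ell)$, which proves the first claim.

Let $N$ count the initial ones. Conditioning on the permutations gives

$$\operatorname{Cov}(\hat\mu_T\{0\},N)=-p\,\mathbb E[A(1-p)^A].$$

If $M\ge\ell$, then $\mathbb EA\ge\ell/2$, so this covariance has magnitude at least $1/8$. Since $\operatorname{Var}N\le M/(2\ell)$, Cauchy–Schwarz proves the second claim. □

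**Proposition A.7 (Detecting shared ancestors).** *There is a universal $C_0$ with the following property. If $C_0\log_2D\le B<\infty$ and $M\ge\ell=D^T$, some deterministic updates on at most $2^B$ states have a binary readout with bias at least $C^{-1}\min\{1,M_*/M\}$.*

*Proof.* We construct two systems whose readouts have the same population law but different expectations in the finite ensemble.

*Tokens.* Put $\varepsilon_0=10^{-3}$ and $J'=\min\{T,\lfloor B/(C_0\log_2D)\rfloor\}$. For $1\le j\le J'$, set

$$y_j=D^jB,\qquad p_j=\varepsilon_0\kappa_jD^{j-T}\le\varepsilon_0 .$$

Independently for each member and each $j$, create a *token* of type $j$ with probability $p_j$. Give it an independent uniform color modulo $y_j^6$. Encode it by $j$ ones, a zero, and its color in binary. For sufficiently large $C_0$, its code length $w_j$ satisfies

$$w_j\le9\log_2y_j\le\varepsilon_0B,\qquad\sum_{i\le j}p_iw_i\le18\varepsilon_0BD^{j-T}. \tag{13}$$

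A state consists of a flag and a list of tokens, with repetitions allowed. To *prune* a list, discard all tokens of its largest type, repeatedly, until its total length is at most $B-1$. After padding with zeros, the state fits in $B$ bits. Initially, the flag is zero and the list contains the member's own tokens, pruned.

*Updates.* At update $T-j$, number the inputs $0,\dots,r$, with input zero the member's own state. In system $e\in\{0,1\}$, two type-$j$ tokens with colors $z,z'$ in different inputs $i,i'$ *match* if

$$z+ei\equiv z'+ei'\pmod{y_j^6}.$$

The new flag is one if there is a match or any input flag is one. The new list is obtained by concatenating the input lists, deleting type $j$, and pruning. For $j>J'$, there is nothing to compare or delete. The readout is the final flag.

*Comparing the systems.* Fix a root. Let $\mathcal S$ record the permutations and the presence of tokens, but not their colors. It determines which copies of tokens survive and which are compared in the root's tree, identically in the two systems. Let $G$ be the event that two copies of the same token are compared. Such copies always match in system 0 and never match in system 1.

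Let $\alpha_j^e$ be the probability, given $\mathcal S$, of a match between distinct type-$j$ tokens in system $e$. If the leaves carry $N_j$ distinct tokens of that type before pruning, a union bound over pairs and input differences gives

$$\alpha_j^e\le\beta_j:=rN_j^2/y_j^6 .$$

Let $E_j$ be the event that some type-$j$ token occupies two leaves. Outside $E_j$, we have $\alpha_j^0=\alpha_j^1$. Indeed, adding $u_{T-j}$ to the color at each leaf $u$ then preserves the law of the colors and converts one matching rule into the other. In the population tree, every leaf has its own tokens, so the two population flag probabilities are equal.

Colors of different types are independent. Writing $\beta=\sum_j\beta_j$, the difference between the finite-ensemble flag probabilities is therefore

$$\mathbb E\Big[\prod_j(1-\alpha_j^1)-\mathbf 1_{G^c}\prod_j(1-\alpha_j^0)\Big]\ge\frac12\Pr\Big(G,\ \beta\le\frac12\Big)-\sum_j\mathbb E[\mathbf 1_{E_j}\beta_j]. \tag{14}$$

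*Candidate pairs.* Call a pair of leaves $\{u,v\}$ a *candidate of type $j$* if $u_0\ne v_0$ and the largest index at which the words differ is $T-j$. There are $\ell r^2D^{T-j-1}/2$ such pairs for $j<T$ and $\ell r/2$ for $j=T$. Both counts are at least $\ell D^{T-j+1}/8$.

For a candidate of type $j\le J'$, let $A_{uv}$ be the event that its leaves share a label that received a type-$j$ token. Then $\Pr(A_{uv})=p_j/M$, and

$$\Lambda:=\sum_{\{u,v\}}\Pr(A_{uv})\ge\frac{\varepsilon_0\ell D}{8M}\sum_{j\le J'}\kappa_j\ge\frac{M_*}{CM}. \tag{15}$$

The last step uses monotonicity of $\kappa_j$ and $\min\{T,J\}\le4C_0J'$.

*Accidental matches.* Condition on the permutations and, optionally, on the presence of one specified token. Then $N_j$ is stochastically dominated by $1+\mathrm{Bin}(\ell,p_j)$, with $\ell p_j\le y_j$. The conditional mean of $\beta_j$ is thus at most $5y_j^{-3}$, and that of $\beta$ is at most $B^{-3}$. A union bound over pairs of leaves also gives

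$$\mathbb E[\mathbf 1_{E_j}\beta_j]\le\binom\ell2\frac{p_j}M\cdot5y_j^{-3}\le B^{-3}\,\frac{\varepsilon_0\kappa_j\ell}M .$$

Together with Equation 15, these estimates bound the subtracted term in Equation 14 by $4B^{-3}\min\{1,\Lambda\}$.

*Survival.* Condition on $A_{uv}$ for a candidate of type $j$. The copy from $u$ can be pruned at time $s\le T-j$ only if the other copies of types at most $j$ below its node have total length exceeding $B/2$. That node has $D^s$ leaves, none equal to $v$. By Lemma A.1(a), each leaf other than $u,v$ shares their label with conditional probability $1/M$. Equation 13 therefore bounds the expected competing length by

$$D^s\Big(\sum_{i\le j}p_iw_i+\frac{w_j}M\Big)\le19\varepsilon_0BD^{s+j-T}.$$

Apply Markov's inequality and sum over $s$ and the two leaves. The probability that either copy is lost before comparison is at most $152\varepsilon_0$.

Under the same conditioning, the expected number of other leaves with this label is at most $\ell/M\le1$. The label thus occupies more than six leaves with probability at most $1/5$. Also, $\beta>1/2$ has conditional probability at most $2B^{-3}$. Let $A'_{uv}$ be $A_{uv}$ with these three failures excluded. Then $\Pr(A'_{uv})\ge\Pr(A_{uv})/2$, and $A'_{uv}$ implies both $G$ and $\beta\le1/2$.

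*Second moment.* Put $S=\sum_{\{u,v\}}\mathbf 1_{A'_{uv}}$, so that $\mathbb ES\ge\Lambda/2$. Pairs of candidates with the same label contribute at most $\binom62\Lambda$ to $\mathbb ES^2$. Tokens on different labels are independent, so Lemma A.1(b) bounds the remaining contribution by $2\Lambda^2$. Hence

$$\Pr(S>0)\ge\frac{(\Lambda/2)^2}{15\Lambda+2\Lambda^2}\ge\frac{\min\{1,\Lambda\}}{68}.$$

The difference in Equation 14 is at least $(1/136-4B^{-3})\min\{1,\Lambda\}\ge\min\{1,\Lambda\}/200$. Since the population flag probabilities agree, one of the two systems has at least half this bias. Equation 15 completes the proof. □

*Proof of the lower bounds in Theorem 3.2.* If $M<D^T$, Equation 1 gives a constant bias. Suppose that $M\ge D^T$. Proposition A.7 covers finite $B\ge C_0\log_2D$. It also covers $B=\infty$, because Equation 4 is constant for all sufficiently large $B$. If $B<C_0\log_2D$, then $M_*\le CD^{T+1}$, and Equation 1 gives the required bias up to a factor of order $D$. This factor is universal for whole-row reassignment.

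For a binary readout, $\|d_{\rm K}(\hat\nu,\nu)\|_2$ is at least the absolute bias of $\hat\nu\{0\}$ and at least its standard deviation. The bias examples and the variance bound in Equation 1 therefore give the lower bound in Equation 6. □
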